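# A Short Proof of Edge-and-Lag Selection Consistency in Bayesian Directed Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In longitudinal directed cyclic graphs, neighbouring lags of one variable can be hard to tell apart. Maadi and Cripps [2026] give each ordered pair of variables a single state, either no edge or one active lag, and prove that its conditional posterior concentrates on the truth. We give a simpler proof of that theorem under the same hypotheses. A change of variables writes each Bayes factor as the exponential of a score times a factor that needs only crude bounds. The absent edge then behaves as one more lag, with squared score $\log T$ at sample size $T$. Edge detection, lag recovery and false-edge exclusion all follow from one inequality. The proof needs no closed-form Bayes factor, central limit theorem, or analysis of the hyperparameter posterior. Its only probabilistic input is a second-moment bound, and it applies to every bounded, continuous, positive slab density.

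## 1 INTRODUCTION

The Bayesian directed cyclic graph (DCG) model of Jin et al. [2025] describes panel data with both instantaneous feedback and delayed effects. When lagged predictors are correlated, separate inclusion indicators can divide the evidence for an edge among several lags. Maadi and Cripps [2026] therefore use one categorical state per ordered pair. Their main guarantee, Theorem 2 (Edge Selection Consistency), says that the posterior of this state, within its conditional regression block, recovers both the edge and its lag.

Their proof is the only one we know. It evaluates the Bayes factor in closed form and uses a central limit theorem to derive its asymptotics for true edges and for false pairs. It then expands shrinkage factors to compare two lags, and removes the sparsity hyperparameter by dominated convergence.

The ideas behind our shorter route are classical. Jeffreys [1961] approximated a one-parameter Bayes factor by a multiple of $T^{-1/2}e^{t^2/2}$, where $t$ is the Wald score, and the same $\log T$ penalty underlies the criterion of Schwarz [1978]. Aust et al. [2026] review this approximation and display the exact integral from which we start. For a normal prior the integral is the Bayes factor used by Wakefield [2007], and competition among predictors for one nonzero coefficient is the single-effect regression of Wang et al. [2020]. Chib and Kuffner [2016] organise Bayes factor consistency around a split into likelihood, prior and penalty terms. Velidi et al. [2025] prove consistency of an approximate Bayes factor for a null and an alternative, under conditions on a $p$-value. The present theorem concerns exact Bayes factors, non-nested lags, and predictors that depend on earlier errors. We make two contributions.

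1. **One inequality for all three conclusions** (Section 3.2; Lemma 1, Theorem 1). We keep Jeffreys's factorisation as an identity and bound its integral without evaluating it. Each conclusion then reduces to a one-line comparison of two scores. Table 1 (Appendix A) lists the steps that this removes.
2. **A wider range of validity from the same argument** (Section 3.3; Remarks 1–3, Proposition 2). The slab need not be Gaussian, and the weighted design need not grow linearly in $T$. The latter is useful because the model's own weights have infinite mean.

## 2 LONGITUDINAL DCG MODEL

Unit $i$ has outcomes $Y_i^{(j)}\in\mathbb R^Q$ and exogenous covariates $X_i^{(j)}$ at visits $j=1,\dots,J_i$. For $j>L_y\ge L_x$,

$$
Y_i^{(j)}=\mu+B_0Y_i^{(j)}+\sum_{\ell=1}^{L_y}B_\ell Y_i^{(j-\ell)}+\sum_{\ell=0}^{L_x}C_\ell X_i^{(j-\ell)}+E_i^{(j)}, \tag{1}
$$

where $B_0$ has zero diagonal and spectral radius below one. The Laplace errors are represented by weights $w$, also denoted $Z$ by Maadi and Cripps [2026]:

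$$
E_{iq}^{(j)}\mid w_{iq}^{(j)}\sim\mathcal N\big(0,\sigma_q^2/w_{iq}^{(j)}\big),\qquad w_{iq}^{(j)}\sim\text{Inv-Gamma}(1,\tfrac18). \tag{2}
$$

The weight–error pairs are independent of one another, of the covariates, and of the first $L_y$ visits. Limits are taken as $T=\sum_iJ_i\to\infty$ with $Q$, $L_y$ and $\sigma_q$ fixed. Sampling probabilities may be conditional on the weights or averaged over them; the proof is the same.

**Categorical lag prior.** The pair $(q,p)$ has a state $z_{qp}\in\{0,\dots,L_y\}$. In state $0$ all its lagged coefficients vanish. In state $\ell\ge1$ only $(B_\ell)_{qp}$ is nonzero, and it has prior density $g$. Maadi and Cripps take $g=\mathcal N(0,\nu\sigma_q^2)$ with $\nu>0$. We allow any fixed density that is bounded, continuous and everywhere positive.

Given hyperparameters $\rho_{\rm lag}$ and $\tilde v$, the states are independent, with probability $1-\rho_{\rm lag}$ for state $0$ and $\rho_{\rm lag}\tilde v_\ell$ for state $\ell$. The hyperparameters have Beta and Dirichlet priors, which we integrate out at the start. (They may instead be fixed at interior values.) Each of the finitely many arrays $(z_{qp})$ then has a positive prior mass that does not depend on $T$. Let $\eta$ be the least of these masses. The prior probability $\pi_k$ of $z_{qp}=k$, given any states for the other pairs, satisfies

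$$
\pi_k\ge\eta>0. \tag{3}
$$

**Index sets and statistics.** Fix $(q,p)$ and write $\sigma=\sigma_q$. Let $\mathcal I_q^{(\ell,p)}$ be the nonrandom set of rows $a=(i,j)$, $j>L_y$, at which the response and its lag-$\ell$ predictor are observed. Abbreviate $w_a=w_{iq}^{(j)}$, $E_a=E_{iq}^{(j)}$ and $x_{a\ell}=Y_{ip}^{(j-\ell)}$. The partial residual $r_a$ is $Y_{iq}^{(j)}$ minus all the regression terms in (1), at their true coefficients, except the lags of $p$. Put

$$
S_{yy}^{(\ell)}=\sum_a w_ax_{a\ell}^2,\qquad S_{yr}^{(\ell)}=\sum_a w_ax_{a\ell}r_a,\qquad R_\ell=\sum_a w_ax_{a\ell}E_a, \tag{4}
$$

with sums over $\mathcal I_q^{(\ell,p)}$.

**The conditional regression block.** As in Maadi and Cripps [2026, Section 3.2 and Appendix I], the posterior under study is that of the regression of $r$ on the lags of $p$, given the weights and $\sigma$. Integrating the Gaussian likelihood ratio against the slab gives

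$$
\mathrm{BF}_\ell=\int\exp\Big\{\frac{2\beta S_{yr}^{(\ell)}-\beta^2S_{yy}^{(\ell)}}{2\sigma^2}\Big\}g(\beta)\,d\beta,\qquad \mathrm{BF}_0=1, \tag{5}
$$

$$
P(z_{qp}=k\mid\mathcal D)=\frac{\pi_k\,\mathrm{BF}_k}{\sum_{h=0}^{L_y}\pi_h\,\mathrm{BF}_h}. \tag{6}
$$

## 3 SELECTION CONSISTENCY

### 3.1 ASSUMPTIONS

We keep the names and numbering of the original hypotheses.

**Assumption 1 (At-Most-One Active Lag)** *Each pair is either a* true edge*, with exactly one nonzero lagged coefficient $\beta^*$ at a lag $\ell^*$, or a* false pair*, with none.*

**Assumption 2 (Signal Strength)** *A true edge satisfies $(\beta^*)^2S_{yy}^{(\ell^*)}/\sigma^2\ge\lambda_T\log T$ for some sequence $\lambda_T\to\infty$.*

**Assumption 3 (Lag Separation)** *There is $c>0$ such that, on a true edge, each lag $\ell\ne\ell^*$ satisfies*

$$
\big(S_{yr}^{(\ell^*)}\big)^2/S_{yy}^{(\ell^*)}-\big(S_{yr}^{(\ell)}\big)^2/S_{yy}^{(\ell)}>c\,\sigma^2\log T.
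$$

**Assumption 4 (Design Regularity)** *All the ratios $S_{yy}^{(\ell)}/|\mathcal I_q^{(\ell,p)}|$ lie between two positive constants.*

**Assumption 5 (Sparsity)** *There are $o(T/\log(Q^2L_y))$ true edges.*

We need the inequalities only with probability tending to one. Assumption 5 is automatic for fixed $Q$ and is not used.

We also keep two conventions of the original proof. The index sets have size $\Theta(T)$, as in its Appendix I.1. The coefficient $\beta^*$ is fixed or, if it varies with $T$, bounded; its Appendix I.2(b) uses this to bound the data-fit term by $O(T)$. Assumption 4 thus gives constants $c_1,c_2>0$ such that, with probability tending to one,

$$
c_1T\le S_{yy}^{(\ell)}\le c_2T\qquad(1\le\ell\le L_y). \tag{7}
$$

### 3.2 PROOF BY SCORE COMPARISON

**Lemma 1 (Noise Bound)** *Under* (7)*, $R_\ell=O_P(\sqrt T)$ for every lag $\ell$.*

*Proof.* Order the rows by visit number, breaking ties by unit, and set

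$$
R'=\sum_a w_ax_{a\ell}E_a\,\chi_a,\qquad \chi_a=\mathbf 1\Big\{\sum_{a'\le a}w_{a'}x_{a'\ell}^2\le c_2T\Big\}.
$$

Condition on the weights, covariates, initial visits and all error vectors preceding row $a$. Since $I-B_0$ is invertible, (1) then determines $x_{a\ell}$, $\chi_a$ and the earlier summands, while $E_a$ has mean $0$ and variance $\sigma^2/w_a$. The summands are therefore square integrable and orthogonal, and

$$
\mathbb E(R')^2=\sigma^2\,\mathbb E\sum_a w_ax_{a\ell}^2\chi_a\le\sigma^2c_2T.
$$

Chebyshev's inequality gives $R'=O_P(\sqrt T)$, and $R'=R_\ell$ whenever (7) holds. □

**Theorem 1 (Edge Selection Consistency; Maadi and Cripps, 2026, Theorem 2)** *Let Assumptions 1–5 hold. Then, in probability:*

(a) *a true edge has $P(z_{qp}>0\mid\mathcal D)\to1$;*

(b) *a true edge has $P(z_{qp}=\ell^*\mid\mathcal D)\to1$;*

(c) *a false pair has $P(z_{qp}>0\mid\mathcal D)\to0$.*

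*Proof.* Let $z^*$ be the true state, which is $\ell^*$ or $0$. For each lag define the least-squares estimate, its standard error and its score:

$$
b_\ell=S_{yr}^{(\ell)}/S_{yy}^{(\ell)},\qquad s_\ell=\sigma\big/\sqrt{S_{yy}^{(\ell)}},\qquad t_\ell=b_\ell/s_\ell .
$$

A true edge has $r_a=\beta^*x_{a\ell^*}+E_a$, and a false pair has $r_a=E_a$. By Lemma 1 and (7),

$$
t_{\ell^*}=\beta^*/s_{\ell^*}+O_P(1)\ \ \text{(true edge)},\qquad t_\ell=O_P(1)\ \text{ for all }\ell\ge1\ \ \text{(false pair)}. \tag{8}
$$

The exponent in (5) equals $t_\ell^2/2-(\beta-b_\ell)^2/(2s_\ell^2)$. Substituting $\beta=b_\ell+s_\ell u$ gives

$$
\sqrt T\,\mathrm{BF}_\ell=A_\ell\,e^{t_\ell^2/2},\qquad A_\ell=\sqrt T\,s_\ell\int g(b_\ell+s_\ell u)\,e^{-u^2/2}\,du. \tag{9}
$$

The first identity also holds for state $0$ if we set $A_0=1$ and $t_0^2=\log T$.

By (7), $\sqrt T s_\ell$ lies between two positive constants. As $g$ is bounded, every $A_k$ is $O_P(1)$. Also $1/A_{z^*}=O_P(1)$. This is trivial if $z^*=0$. If $z^*=\ell^*$, the part $|u|\le1$ of the integral is at least $\min\{g(v):|v|\le|b_{\ell^*}|+s_{\ell^*}\}$. Here $|b_{\ell^*}|+s_{\ell^*}=O_P(1)$ by (8), and $g$ has a positive minimum on each compact interval.

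Keep only the term $h=z^*$ in the denominator of (6). Then (3) and (9) yield

$$
P(z_{qp}=k\mid\mathcal D)\le\frac{A_k}{\eta A_{z^*}}\,e^{-(t_{z^*}^2-t_k^2)/2}=O_P(1)\,e^{-(t_{z^*}^2-t_k^2)/2}. \tag{10}
$$

The gap $t_{z^*}^2-t_k^2$ tends to infinity in probability for every wrong state $k$:

- *True edge, $k=0$.* Assumption 2 and (8) give $|t_{\ell^*}|\ge\sqrt{\lambda_T\log T}-O_P(1)$, whereas $t_0^2=\log T$.
- *True edge, $k$ a wrong lag.* Assumption 3 says exactly that the gap exceeds $c\log T$.
- *False pair, $k\ge1$.* By (8), the gap is $\log T-O_P(1)$.

There are finitely many states. The first case proves (a), the first two prove (b), and the third proves (c). □

### 3.3 EXTENSIONS AND SCOPE

Nothing below is needed for Theorem 1.

**Remark 1 (Hypotheses Used)** *Parts (a) and (c) do not use Assumption 3, and part (c) does not use Assumption 2. The three gaps still diverge if $\lambda_T$ is replaced by any constant greater than $1$, and $c\log T$ by any sequence tending to infinity. The bound* (10) *involves the $\pi_k$ only through $\eta$. It therefore survives any averaging of* (6) *over weights satisfying* (3)*, even a data-dependent one.*

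**Remark 2 (Estimated Residuals)** *Suppose the other coefficients are estimated, so that $r_a$ acquires an arbitrary random error $\delta_a$ with $\sum_aw_a\delta_a^2=O_P(1)$. By the Cauchy–Schwarz inequality, each $t_\ell$ changes by at most $(\sum_aw_a\delta_a^2)^{1/2}/\sigma$. Thus* (8) *and Theorem 1 persist, with Assumption 3 imposed on the residuals actually used.*

**Remark 3 (Other Design Scales)** *Suppose* (7) *holds with $T$ replaced by a nonrandom $m\to\infty$ such that $\log m=O(\log T)$. Make the same replacement in Lemma 1, in* (9) *and in $t_0$. The first gap still diverges because $t_{\ell^*}^2/\log T\to\infty$. The second is unchanged, and the third is $\log m-O_P(1)$. Theorem 1 therefore holds with this condition in place of Assumption 4.*

The closed form of Maadi and Cripps [2026, Theorem 1] is the Gaussian case of (9).

**Proposition 1 (Gaussian Slab)** *Let $g=\mathcal N(0,\nu\sigma^2)$ and $\kappa_\ell=\nu S_{yy}^{(\ell)}$. Then*

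$$
2\log\mathrm{BF}_\ell=\frac{\nu\,(S_{yr}^{(\ell)})^2}{\sigma^2(1+\kappa_\ell)}-\log(1+\kappa_\ell).
$$

*In state $\ell$ the coefficient has a normal posterior with mean $\nu S_{yr}^{(\ell)}/(1+\kappa_\ell)$ and variance $\nu\sigma^2/(1+\kappa_\ell)$.*

*Proof.* See Appendix B. □

One example shows why Remark 3 is useful and why the theorem, in its original form and here, concerns the conditional block.

**Proposition 2 (A Two-Visit Panel)** *Take $N$ units with two visits each, $Q=2$, $L_y=1$, no covariates, $\mu=0$ and $B_0=0$. Let $(B_1)_{11}=1/2$ be the only nonzero lagged coefficient, and let $Y_{i1}^{(1)}=Y_{i2}^{(1)}=(-1)^i$.*

(a) *If the weights follow* (2)*, then $S_{yy}^{(1)}/(N\log N)\to1/8$ in probability for every pair. Assumption 4 fails, but Remark 3 applies with $m=T\log T$.*

(b) *If the weights are fixed at $1$, Assumptions 1–5 hold. However, conclusions (a) and (c) of Theorem 1 cannot both hold for the posterior in which all lagged coefficients are unknown.*

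*Proof.* See Appendix C. □

## 4 CONCLUSION

Consistency of categorical lag selection comes down to a comparison of $L_y+1$ squared scores, with the value $\log T$ assigned to the absent edge. The priors contribute only a factor bounded in probability, and the assumptions give the true state a lead that tends to infinity. This proves all three parts of the theorem of Maadi and Cripps [2026] and covers a wider class of slabs and design scales. Like the original, the result is conditional on the rest of the regression. Proposition 2(b) shows that a theorem for the full joint posterior needs an additional hypothesis that distinguishes different parents.

## A COMPARISON WITH THE ORIGINAL PROOF

Both proofs compare posterior odds. Table 1 records how they differ. The truncation in Lemma 1 is the standard stopping argument behind the inequality of Lenglart [1977]. It handles the dependence of lagged predictors on earlier errors, with no central limit conditions to verify.

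Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Maadi and Cripps [2026].

| Task | Original proof | Section 3.2 |
|---|---|---|
| Slab integral | Evaluated in closed form (Theorem 1, Appendix G) | Bounded by a supremum and a minimum of $g$ |
| Noise | Central limit theorem, invoked for true edges and for false pairs | One second-moment bound, proved in full |
| Lag against no edge | Expansion (42)–(44), Lemma 1(b), and its sharpening in Remark 3 | Inequality (10) |
| Lag against lag | Expansion of two shrinkage factors, following (46)–(47) | Inequality (10) |
| Hyperparameters | Beta posterior and dominated convergence (Appendix I.2) | A minimum over a finite set |

## B PROOF OF PROPOSITION 1 (GAUSSIAN SLAB)

Drop the index $\ell$. If $S_{yy}=0$, the likelihood ratio is $1$ and both claims are immediate. Otherwise $\nu\sigma^2=\kappa s^2$. The integral in (9) is $\sqrt{2\pi}$ times the density at $b$ of the convolution of $\mathcal N(0,\kappa s^2)$ and $\mathcal N(0,s^2)$, which is $\mathcal N(0,(1+\kappa)s^2)$. Hence

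$$
\mathrm{BF}=(1+\kappa)^{-1/2}\exp\Big\{\frac{\kappa t^2}{2(1+\kappa)}\Big\},\qquad \kappa t^2=\nu S_{yr}^2/\sigma^2 .
$$

The posterior density of the coefficient is proportional to $\exp\{-(\beta-b)^2/(2s^2)-\beta^2/(2\kappa s^2)\}$. It is normal with mean $\kappa b/(1+\kappa)$ and variance $\kappa s^2/(1+\kappa)$, which are the stated values. □

## C PROOF OF PROPOSITION 2 (A TWO-VISIT PANEL)

**Part (a).** Every squared predictor equals $1$, so $S_{yy}^{(1)}=\sum_{i=1}^NW_i$ for independent weights with

$$
\mathbb P(W_i>x)=1-e^{-1/(8x)}.
$$

This tail is at most $1/(8x)$ and is asymptotic to $1/(8x)$. Put $h=N\log N$ and $W_i'=\min(W_i,h)$. The probability that some $W_i$ differs from $W_i'$ is at most $N/(8h)\to0$. Integrating the tail gives

$$
\mathbb EW_i'\sim\tfrac18\log h\sim\tfrac18\log N,\qquad \mathbb E(W_i')^2\le h/4 .
$$

Thus $h^{-1}\sum_iW_i'$ has mean tending to $1/8$ and variance at most $N/(4h)\to0$, which proves the limit. Since $T=2N$, the design has scale $T\log T$. Assumptions 1, 2 and 5 hold, and Assumption 3 is vacuous because there is only one lag.

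**Part (b).** Now $S_{yy}^{(1)}=N=T/2$ for every pair, so all five assumptions hold. The two candidate lagged predictors of outcome $1$ are identical. The likelihood and the prior are therefore unchanged when the state and coefficient of $(1,1)$ are exchanged with those of $(1,2)$. Under the joint posterior, the true edge $(1,1)$ and the false pair $(1,2)$ have the same inclusion probability, which cannot tend to both $1$ and $0$. □
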